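# The Minimum Rank of a Random Spectrahedron and Its Application to Quadratic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r^*$ be the least rank of a nonzero positive semidefinite $n\times n$ matrix orthogonal to $m$ given symmetric matrices. For generic data, a dimension count gives $r^*\ge r_0$, where $r_0$ is the least $r$ with $nr-\binom r2>m$. We prove that for independent traceless Gaussian data, $r^*=r_0$ with probability tending to one, uniformly over all $m<\binom{n+1}2-1$. Moreover, every rank in the Pataki range occurs at an extreme point. This follows from a more general theorem: with high probability, a uniformly random space of traceless symmetric matrices realizes a prescribed ordered list of eigenvalue multiplicities as soon as its dimension exceeds the von Neumann–Wigner codimension. The proof uses the fact that the matrices with given multiplicities form a minimal cone. For Gaussian data with unrestricted traces, we show that $r^*=r_0$ still holds with high probability when $m=o(n^2)$, and fails when $m/n^2$ tends to a limit in $[0.23,0.25]$.

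## 1. Introduction

We write $S^n$ for the real symmetric $n\times n$ matrices with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $S^n_0$ for the traceless ones. Put $N=\dim S_0^n=\binom{n+1}2-1$. The Frobenius and spectral norms are $|X|$ and $\|X\|$. "Gaussian" means standard Gaussian in the Euclidean space concerned, and $(x)_j=x(x+1)\cdots(x+j-1)$. The letter $C$ denotes absolute constants that may change from line to line, and $n$ is assumed to exceed an absolute constant.

Given $A_1,\dots,A_m\in S^n$, consider the rank minimization problem
$$r^*=\min\{\operatorname{rank}X: X\in\mathcal S\},\qquad \mathcal S=\{X\succeq0:\ \operatorname{tr}X=1,\ \langle A_i,X\rangle=0,\ i=1,\dots,m\}.\tag{1.1}$$
Zhao [24] used this quantity to study the equations $x^TA_ix=0$, which have only the zero solution exactly when $r^*\ge2$. He sought to estimate it through smooth approximations of the rank. We ask what the value of $r^*$ is for a typical system.

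Two general bounds are known. Let
$$d_r=nr-\binom r2,\qquad r_0=\min\{r:\ d_r>m\}.$$
The matrices of rank $r$ form a cone of dimension $d_r$, so $r^*\ge r_0$ for generic data [2]. Barvinok [6] and Pataki [20] showed that the rank $r$ of an extreme point of $\mathcal S$ satisfies $\binom{r+1}2\le m+1$. The ranks satisfying both bounds form the *Pataki range*. This range is wide: for $m=n^{3/2}$ it runs from about $n^{1/2}$ to about $\sqrt2\,n^{3/4}$. The upper bound on $r^*$ is essentially sharp in the worst case [11]. The lower bound takes no account of the requirements that $X$ be real and semidefinite.

Each rank in the Pataki range occurs for an open set of semidefinite programs [19], and all of them occur in general Gram spectrahedra of binary forms [21]. For random data, Amelunxen and Bürgisser [4] found the distribution of the rank of the optimizer of a linear objective. Breiding, Kozhasov and Lerario [8] studied the expected number of singular points of three-dimensional random spectrahedra. Wschebor [23] and Subag [22] proved that $n-1$ Gaussian quadratic forms have a common nontrivial real zero with high probability, which is the case $r_0=1$. A deterministic condition for rank one is given in [7]. To our knowledge, the typical value of $r^*$ has not been determined in general.

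If $\mathcal S$ contains a positive definite matrix $\Sigma$, the substitution $A_i\mapsto\Sigma^{1/2}A_i\Sigma^{1/2}$ preserves $r^*$ and makes every $A_i$ traceless. Traceless systems are thus a normal form for strictly feasible ones. We prove that for independent Gaussian $A_i\in S_0^n$ and every $m<N$,
$$\mathbb P(r^*=r_0)\ge1-Cn^{-1/500}.\tag{1.2}$$
No slack in $m$ is needed. In particular, (1.2) covers $m=d_r-1$, where there are only finitely many solutions of rank $r$.

We deduce (1.2) from a theorem on eigenvalue multiplicities. By the count of von Neumann and Wigner [18], multiplicities $k_1,\dots,k_b$ impose $c=\sum_a(\binom{k_a+1}2-1)$ conditions. For any prescribed ordered list with $b\ge2$, we show that a uniformly random $(c+1)$-dimensional subspace of $S_0^n$ contains a matrix with those multiplicities, with the probability in (1.2). For example, a random space of dimension $\binom{k+1}2$ contains a matrix whose extreme eigenvalue is $k$-fold, for $2\le k<n$. An arbitrary space needs dimension of order $kn$ [11].

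The trace condition matters. For Gaussian $A_i\in S^n$ we prove $\mathbb P(r^*\ne r_0)\le C(m+n)/n^2$. We also show that $r^*$ exceeds $r_0$ by a multiple of $n$, with high probability, when $m/n^2\to\alpha\in[0.23,0.25]$.

The proof is a second moment argument of the kind used in projection theorems [16]. Its geometric input is Kozhasov's theorem [14] that matrices with prescribed multiplicities form a minimal submanifold. Minimality gives a Gaussian monotonicity formula, as in [13]. The main new step is to determine the rate of decay in that formula by exchanging nearby eigenvalues.

Section 2 establishes this rate, and section 3 proves the theorem on multiplicities. Section 4 treats (1.1) and the associated quadratic equations. Conclusions follow in section 5.

## 2. Gaussian measures on cones of prescribed multiplicities

Fix positive integers $k_1,\dots,k_b$ with sum $n$ and $b\ge2$. Let $K$ be the set of $X\in S_0^n$ whose distinct eigenvalues $\lambda_1<\dots<\lambda_b$ have these multiplicities, in this order. It is a smooth cone. Its normal space at $X$ consists of the matrices that preserve each eigenspace of $X$ and are traceless on each. Its codimension and dimension are
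$$c=\sum_ac_a,\quad c_a=\binom{k_a+1}2-1,\qquad d=N-c=b-1+\sum_{a<a'}k_ak_{a'}\ge n .$$
We assume $c>0$, so that $c\ge2$. The volume element of $K$ is a constant multiple of
$$\prod_{a<a'}(\lambda_{a'}-\lambda_a)^{k_ak_{a'}}\,d\lambda\tag{2.1}$$
times the invariant measure on the eigenspaces.

Let $P_X$ and $P_X^\perp$ be the projections onto the tangent and normal spaces at $X$. Since $K$ is a cone, $P_XX=X$. For $z\in S_0^n$ define
$$d\mu_z(X)=\frac{e^{-|X-z|^2/2}\,d\mathrm{vol}(X)}{\int_Ke^{-|Y|^2/2}\,d\mathrm{vol}(Y)},\qquad \Psi(z)=\mu_z(K).$$
Then $\mu=\mu_0$ is a probability measure. Under it, $|X|$ has the $\chi_d$ law and is independent of $X/|X|$, whose law we call $\nu$.

**Lemma 2.1.** *If $V:S_0^n\to S_0^n$ is smooth, and $V$ and its derivative $V'$ grow polynomially, then*
$$\int\operatorname{tr}(P_XV'(X))\,d\mu_z=\int\langle X-P_Xz,V(X)\rangle\,d\mu_z.\tag{2.2}$$

*Proof.* The stabilizer $\prod_aO(k_a)$ of $X$ fixes the mean curvature vector of $K$ at $X$, and it fixes no nonzero normal vector. Hence $K$ is minimal, as shown in [14]. The tangential divergence of a vector field with compact support in $K$ therefore has integral zero.

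Apply this to $Ve^{-|X-z|^2/2}$, cut off at infinity and where some gap $\lambda_{a+1}-\lambda_a$ is of order $\varepsilon$ or less. On bounded sets, the second cutoff has gradient $O(1/\varepsilon)$, supported on a set of volume $O(\varepsilon^2)$ by (2.1). Both cutoffs can thus be removed, which gives (2.2). □

**Lemma 2.2.** *Let $Y,z,v\in S_0^n$ with $|v|=1$.*

(i) *$\frac{d}{d\tau}\Psi(\tau Y)=-\tau\int|P_X^\perp Y|^2\,d\mu_{\tau Y}$. In particular, $\Psi\le1$.*

(ii) *$\mu_z\{|\langle v,X-z\rangle|>t\}\le2e^{-t^2/2}$ for $t>0$.*

(iii) *The numbers $a_j(v)=\int\langle X,v\rangle^{2j}d\mu/(2j-1)!!$ are nonincreasing in $j$, with $a_0=1$ and $a_1=d/N$.*

*Proof.* The derivative in (i) equals $\int\langle X-\tau Y,Y\rangle\,d\mu_{\tau Y}$. Now use (2.2) with $V=Y$.

For (ii), note that $\int e^{t\langle v,X-z\rangle}d\mu_z=e^{t^2/2}\Psi(z+tv)\le e^{t^2/2}$.

Taking $z=0$ and $V=\langle X,v\rangle^{2j-1}v$ in (2.2), and using $|P_Xv|\le1$, gives $a_j\le a_{j-1}$. Finally, $O(n)$ acts irreducibly on $S^n_0$ and $\int|X|^2d\mu=d$, so $a_1=d/N$. □

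Dividing by the moments of $\chi_d$, we obtain
$$\int\langle X,v\rangle^{2j}\,d\nu=a_j(v)\frac{(1/2)_j}{(d/2)_j}.\tag{2.3}$$

We next compare $\mu$ with the Gaussian measure. The interpolation used for this is the Stein kernel argument of [15, 10].

**Lemma 2.3.** *Let $Y\sim\mu$, and let $G$ be Gaussian in $S_0^n$.*

(i) *$\mathbb Ef(Y)\le\mathbb Ef(G)$ for every convex $f$ of polynomial growth.*

(ii) *With probability at least $1-n^{-20}$, we have $\|Y\|\le2\sqrt n$, and for every $w$, any $w$ consecutive eigenvalues of $Y$, counted with multiplicity, lie in an interval of length*
$$n^{1/100}\big(w^{2/3}n^{-1/6}+\sqrt{c/w}\,\big).$$

*Proof.* Take $Y$ and $G$ independent, and put $Y_\varphi=Y\cos\varphi+G\sin\varphi$ for $0\le\varphi\le\pi/2$. For smooth $f$, (2.2) and Gaussian integration by parts give
$$\frac d{d\varphi}\mathbb Ef(Y_\varphi)=\sin\varphi\cos\varphi\;\mathbb E\operatorname{tr}\big(P_Y^\perp\nabla^2f(Y_\varphi)\big)=\cos\varphi\;\mathbb E\langle\nabla f(Y_\varphi),P_Y^\perp G\rangle .$$
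The first equality proves (i), after mollifying $f$.

The second equality says that the law of $Y_\varphi$ solves the continuity equation with velocity $\cos\varphi\,\mathbb E[P_Y^\perp G\mid Y_\varphi]$. The $L^q$ Wasserstein distance is at most the time integral of the $L^q$ norm of the velocity [3, Theorem 8.3.1]. So for each $q\ge2$ there is a coupling of $Y$ and $G$ with
$$\big\|\,|Y-G|\,\big\|_{L^q}\le\|\chi_c\|_{L^q}\le\sqrt{c+q}.$$
Put $\varepsilon=1/200$ and take $q$ to be a large constant. Then $|Y-G|\le n^\varepsilon\sqrt c$ outside an event of probability $n^{-21}$.

Let $y_i$ and $g_i$ be the ordered eigenvalues of $Y$ and $G$. Let $\gamma_i$ be the $i/n$ quantile of the semicircle law on $[-\sqrt{2n},\sqrt{2n}]$. The rigidity theorem [9] gives $\max_i|g_i-\gamma_i|\le n^{\varepsilon-1/6}$, with failure probability smaller than any fixed power of $1/n$. (Removing the trace only shifts the spectrum by a normal variable of variance $1/n$.) Applying (i) to $(\|X\|-\sqrt{2n}-n^{\varepsilon-1/6})_+$ yields
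$$\|Y\|\le\sqrt{2n}+2n^{\varepsilon-1/6}\tag{2.4}$$
outside an event of probability $n^{-21}$.

By the Hoffman–Wielandt inequality, any $w$ indices include one with $|y_i-g_i|\le n^\varepsilon\sqrt{c/w}$. Given a window of $w$ consecutive indices, apply this to the $w$ indices on either side of it. If fewer than $w$ remain on a side, use (2.4) there. Since $\gamma_{i+j}-\gamma_i\le Cj^{2/3}n^{-1/6}$, statement (ii) follows. □

For independent $X,Y\sim\mu$, define
$$F(\tau)=\mathbb E\,\Psi(\tau Y)=\mathbb E\exp\big(\tau\langle X,Y\rangle-\tau^2|Y|^2/2\big).$$
Define $F_0$ in the same way with $Y$ replaced by $OY$, where $O$ is a uniformly random orthogonal transformation of the space $S_0^n$. Put
$$\Delta(\tau)=\tfrac12\big(F(\tau)+F(-\tau)\big)-F_0(\tau),\qquad D=\frac{cd}N\ge\tfrac12\min(c,d)\ge1 .$$

The function $F_0$ depends on $K$ only through the laws of $|X|$ and $|Y|$. We may therefore compute it with a $d$-dimensional subspace in place of $K$. This gives $F_0(\tau)=\mathbb Ee^{-\tau^2\xi/2}$, where $\xi$ is the squared length of the projection of $OY$ onto a $c$-dimensional subspace. The variable $\xi$ has mean $D$ and is stochastically dominated by both $\chi_d^2$ and $\chi_c^2$. Hence
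$$F_0(\tau)\ge\max\big\{e^{-D\tau^2/2},\ (1+\tau^2)^{-d/2},\ (1+\tau^2)^{-c/2}\big\}.\tag{2.5}$$
The main result of this section says that the even part of $F$ is close to $F_0$.

**Theorem 2.4.** *For every $T\ge2$,*
$$\sqrt D\int_0^T\frac{\Delta(\tau)}{\sqrt{1+\tau^2}}\,d\tau\le Cn^{-1/400}\log T .$$

*Proof.* Suppose first that $d<n^{6/5}$. Expanding the hyperbolic cosine and using Lemma 2.2(iii), we get
$$\tfrac12(\Psi(z)+\Psi(-z))\le e^{-|z|^2/2}+d/N.$$
By (2.5), $\Delta\le d/N$. This suffices, because $\sqrt D\,d/N\le Cn^{-1/5}$.

Now let $d\ge n^{6/5}$. Put $\delta=n^{-1/40}$, $\tau_1=n^{1/100}D^{-1/2}$, and
$$w=\begin{cases}n,& c\ge n^{3/2},\\ \lceil n^{1/10}\sqrt c\,\rceil,& c<n^{3/2},\end{cases}\qquad h=\binom w2 .$$
In the first case, $D\ge n^{6/5}/2$ and $h-c=d-n+1$. In the second, $c/h\le Cn^{-1/5}$ and $D\ge(1-Cn^{-1/2})c$. In both cases, for $|\tau|\le\tau_1$,
$$\frac{c(h-c)}h\ge(1-C\delta)D,\qquad \frac ch\cdot\frac{\tau^2}{1+\tau^2}\le C\delta^2.\tag{2.6}$$
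Also, if $Y$ satisfies Lemma 2.3(ii), any $w$ consecutive eigenvalues of $\tau Y$ differ by at most $\omega=Cn^{-3/100}$. Note that $\omega\log n\le C\delta$.

*Step 1: symmetry.* Put $\widetilde Y=\sqrt{1+\tau^2}\,Y$ and $\rho=\tau/\sqrt{1+\tau^2}$. In the variables $(X,\widetilde Y)$, the measure $d\mu_{\tau Y}(X)\,d\mu(Y)$ has density proportional to
$$\exp\big(-|X|^2/2-|\widetilde Y|^2/2+\rho\langle X,\widetilde Y\rangle\big),$$
which is symmetric. Consequently
$$H(\tau):=\iint|P_Y^\perp X|^2\,d\mu_{\tau Y}\,d\mu=(1+\tau^2)\iint|P_X^\perp Y|^2\,d\mu_{\tau Y}\,d\mu.\tag{2.7}$$
By Lemma 2.2(i),
$$F'(\tau)=-\frac{\tau}{1+\tau^2}H(\tau).\tag{2.8}$$

*Step 2: exchanging eigenvalues.* Fix $|\tau|\le\tau_1$ and a matrix $Y$ satisfying Lemma 2.3(ii). Work in an ordered eigenbasis of $Y$, and put
$$z=\tau Y,\qquad v_{ij}=\int2X_{ij}^2\,d\mu_z\quad(i\ne j).$$
The measure $\mu_z$ is invariant under $\prod_aO(k_a)$, and $O(k_a)$ acts irreducibly on the traceless symmetric matrices of its block. Thus
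$$\int|P_Y^\perp X|^2\,d\mu_z=\sum_{a:\,k_a\ge2}c_a\,v_{i_a,i_a+1},\tag{2.9}$$
where $i_a$ and $i_a+1$ belong to block $a$.

Fix such a pair $(i,j)=(i_a,i_a+1)$ and a window $\mathcal W$ of $w$ consecutive indices containing it. Let $i'\ne j'$ lie in $\mathcal W$. A permutation of at most four indices of $\mathcal W$ shows that $v_{i'j'}=\int2X_{ij}^2\,d\mu_{z'}$ for a diagonal $z'$ with $|z-z'|\le2\omega$. We have
$$\frac{d\mu_z}{d\mu_{z'}}=\exp\big(\langle z-z',X-z'\rangle-|z-z'|^2/2\big).$$
By Lemma 2.2(ii), this ratio is at least $1-C\delta$ outside a set of $\mu_{z'}$-measure $2e^{-(\log n)^2/2}$. The same lemma gives $\int X_{ij}^4\,d\mu_{z'}\le C$, since $z'_{ij}=0$. By the Cauchy–Schwarz inequality,
$$v_{ij}\ge(1-C\delta)v_{i'j'}-n^{-20}.\tag{2.10}$$

*Step 3: averaging over the window.* Let $\Pi$ be the projection onto the $h$ off-diagonal coordinates with both indices in $\mathcal W$. Then $\Pi z=0$ and $\operatorname{tr}(P_X\Pi)\ge h-c$. Identity (2.2) with $V=\Pi X$ gives
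$$(h-c)\Psi(z)\le\int\big(|\Pi X|^2+\langle P_X^\perp z,\Pi X\rangle\big)d\mu_z\le(1+\delta)\int|\Pi X|^2d\mu_z+\frac1\delta\int|P_X^\perp z|^2d\mu_z .$$
Here $\int|\Pi X|^2d\mu_z$ is the sum of the $h$ numbers $v_{i'j'}$. Averaging (2.10) and substituting in (2.9), we find
$$\int|P_Y^\perp X|^2d\mu_z\ge(1-C\delta)\frac{c(h-c)}h\Psi(z)-\frac c{h\delta}\int|P_X^\perp z|^2d\mu_z-cn^{-20}.$$
Integrate over the matrices $Y$ satisfying Lemma 2.3(ii). By (2.6) and (2.7), the subtracted integral contributes at most $C\delta H(\tau)$. Hence
$$H(\tau)\ge D'F(\tau)-n^{-10},\qquad D'=(1-C\delta)D\ge D/2.$$
Since $F(0)=1$, equation (2.8) now yields
$$F(\tau)\le(1+\tau^2)^{-D'/2}+2n^{-10}\qquad(|\tau|\le\tau_1).\tag{2.11}$$

*Step 4: integration.* Compare (2.11) with the first bound in (2.5) if $c\ge n^{3/2}$, in which case $\tau_1^2\le\delta$. Otherwise compare it with the third bound. Either way,
$$F(\pm\tau)\le F_0(\tau)^{1-C\delta}+2n^{-10}\qquad(0\le\tau\le\tau_1).$$
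Thus $\Delta\le C\delta$ on $[0,\tau_1]$, and this interval contributes at most $C\sqrt D\,\tau_1\delta=Cn^{-3/200}$.

By (2.8), $F(\tau)$ and $F(-\tau)$ are nonincreasing for $\tau\ge0$. With $x=n^{1/50}$, it follows for $\tau\ge\tau_1$ that
$$\sqrt D\,\Delta(\tau)\le\sqrt D\,(1+x/D)^{-D/4}+2n^{-9}.$$
The quantity $(1+x/D)^D$ increases with $D$. So the first term is at most $x^{-1/8}=n^{-1/400}$ if $D\le x^{1/4}$, and at most $n2^{-x^{1/4}/4}$ otherwise. Integrating over $[\tau_1,T]$ completes the proof. □

## 3. Intersection with a random subspace

At the critical dimension the second moment associated with $\nu$ diverges logarithmically, so we first smooth $\nu$. Let $\sigma$ be the uniform probability measure on the unit sphere of $S_0^n$. Draw $X\sim\nu$, and then a unit vector $\theta$ whose $\sigma$-density is proportional to $\langle X,\theta\rangle^{2p}$. Call the law of $\theta$ by $\nu_p$. By (2.3), its density $\phi$ with respect to $\sigma$ satisfies
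$$\phi\le\frac{(N/2)_p}{(d/2)_p}\le(p+1)^c.\tag{3.1}$$
The next lemma shows that a polynomial value of $p$ is large enough.

**Lemma 3.1.** *There is an absolute integer $C_0$ with the following property. If $p=n^{C_0}$ and $\theta\sim\nu_p$, then a uniformly random $(c+1)$-dimensional subspace containing $\theta$ meets $K$ with probability at least $1-C/n$.*

*Proof.* We first bound the eigenvalue gaps under $\mu$. Widen one gap by $t\le n^{-3/2}$, keeping the other gaps, the eigenspaces and the trace fix. This translation of $\lambda$ does not decrease (2.1), and it moves the matrix by at most $t\sqrt n$. On $\{|X|\le n\}$ it therefore reduces the Gaussian weight by at most a constant factor.

The translates of $\{\text{gap}<\varepsilon,\ |X|\le n\}$ by $t=\varepsilon,2\varepsilon,\dots$ are disjoint, so this set has measure at most $C\varepsilon n^{3/2}$. Take $\varepsilon=n^{-4}$ and sum over the gaps. It follows that all gaps of $X\sim\nu$ are at least $n^{-5}$, with probability at least $1-C/n$.

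For $Y$ near such an $X$, let $\Pi_a(Y)$ be the spectral projection of the $a$th cluster of eigenvalues, and put
$$g(Y)=Y-\sum_a\frac{\operatorname{tr}(\Pi_a(Y)Y)}{k_a}\,\Pi_a(Y).$$
The contour integral for $\Pi_a$ bounds the first two derivatives of $\Pi_a$ and $g$ by $n^C$ on a ball of radius $n^{-C}$ about $X$.

The matrix $g(Y)$ is block diagonal and blockwise traceless with respect to the $\Pi_a(Y)$. After increasing $C$, the projection $P_X^\perp$ is injective on such matrices. So, within the ball, $K$ is the zero set of $P_X^\perp g$. The derivative of this map at $X$ is $P_X^\perp$, because $g$ vanishes on $K$ and $g(X+Z)=Z$ for small normal $Z$.

Realize the random subspace as $\mathbb R\theta+\operatorname{range}Q$, where $Q:\mathbb R^c\to S_0^n$ is an independent Gaussian map. Then $P_X^\perp Q$ is a square Gaussian matrix. With probability at least $1-C/n$, its least singular value is at least $n^{-3}$, and $\|Q\|\le Cn$. On these events, the contraction principle solves
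$$P_X^\perp g(\pm\theta+Qu)=0$$
whenever $|\pm\theta-X|\le n^{-C'}$, for an absolute constant $C'$. Since $\mathbb E(1-\langle X,\theta\rangle^2)=(N-1)/(N+2p)$, this last condition holds with probability at least $1-1/n$ if $C_0$ is large. □

We can now prove the theorem on multiplicities.

**Theorem 3.2.** *Let $k_1,\dots,k_b$ be positive integers with sum $n$ and $b\ge2$, and put $c=\sum_a(\binom{k_a+1}2-1)$. Let $L$ be a uniformly random $\ell$-dimensional subspace of $S_0^n$. Consider the event that $L$ contains a matrix whose distinct eigenvalues, in increasing order, have multiplicities $k_1,\dots,k_b$. Its probability is zero if $\ell\le c$, and at least $1-Cn^{-1/500}$ if $\ell\ge c+1$.*

*Proof.* The unit vectors of $K$ form a manifold of dimension $d-1$. A random subspace of codimension at least $d$ almost surely misses it. For the second assertion, the case $c=0$ is trivial, and by monotonicity we may take $\ell=c+1$.

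Choose $p$ as in Lemma 3.1, and let $Z$ be the average of $\phi$ over the unit sphere of $L$. Then $\mathbb EZ=1$. Weighting the law of $L$ by $Z$ produces exactly the random subspace of Lemma 3.1. Therefore
$$\mathbb P(L\cap K=\emptyset)\le\mathbb P(Z\le\tfrac12)+2\,\mathbb E\big[Z\,1_{L\cap K=\emptyset}\big]\le4\operatorname{Var}Z+C/n.\tag{3.2}$$

For a probability measure $\pi$ on the sphere, put
$$e_j(\pi)=\iint\langle x,y\rangle^{2j}\,d\pi\,d\pi-\iint\langle x,y\rangle^{2j}\,d\sigma\,d\sigma .$$
The kernel is positive semidefinite and rotation invariant. Thus $e_j(\pi)$ is a nonnegative combination of the squared norms of the nonconstant harmonic components of $\pi$. Smoothing multiplies each component by a number in $[-1,1]$, so $0\le e_j(\nu_p)\le e_j(\nu)$.

The inner product of two independent uniform unit vectors in $\mathbb R^k$ has density
$$f_k(t)=(1-t^2)^{(k-3)/2}\big/\,\mathrm B\big(\tfrac12,\tfrac{k-1}2\big).$$
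Two independent uniform unit vectors of $L$ consequently have joint density $(f_\ell/f_N)(\langle x,y\rangle)$ with respect to $\sigma\otimes\sigma$. Since $N-\ell=d-1$, the binomial series gives
$$\operatorname{Var}Z\le C\sqrt{\frac cN}\,\sum_{j\ge1}\frac{((d-1)/2)_j}{j!}\,e_j(\nu_p).\tag{3.3}$$

Let $J=N(n^2(p+1))^4$, which is polynomial in $n$. By (3.1), $e_j(\nu_p)\le(p+1)^c(1/2)_j/(N/2)_j$. Also,
$$\frac{((d-1)/2)_j}{(N/2)_j}=\prod_{i=0}^{j-1}\Big(1-\frac{c+1}{N+2i}\Big)\le(1+2j/N)^{-(c+1)/2}.$$
As $c\ge2$, the terms of the series in (3.3) with $j>J$ sum to at most
$$(p+1)^cN(J/N)^{-c/4}\le n^{-2}.$$

For the other terms, put $\rho=\tau/\sqrt{1+\tau^2}$. Rescaling $Y$ in the definition of $F$ gives $F(\tau)=(1-\rho^2)^{d/2}\,\mathbb Ee^{\rho\langle X,Y\rangle}$, and similarly for $F_0$. Using $\mathbb E\chi_d^{2j}=2^j(d/2)_j$, we obtain
$$\Delta(\tau)=(1-\rho^2)^{d/2}\sum_{j\ge1}\frac{(d/2)_j^2}{j!\,(1/2)_j}\,\rho^{2j}e_j(\nu).\tag{3.4}$$
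We integrate this against $d\tau/\sqrt{1+\tau^2}=d\rho/(1-\rho^2)$. The relevant integrals are
$$\int_{-1}^1\rho^{2j}(1-\rho^2)^{d/2-1}d\rho=\mathrm B\big(\tfrac12,\tfrac d2\big)\frac{(1/2)_j}{((d+1)/2)_j}.$$
Under the normalized integrand, $\tau^2$ has mean $(2j+1)/(d-2)$. Hence for $j\le J$, at least half of the integral comes from $\tau^2\le J$.

All terms of (3.4) are nonnegative, and $(d/2)_j^2\ge((d-1)/2)_j\,((d+1)/2)_j$. It follows that
$$\sum_{j\le J}\frac{((d-1)/2)_j}{j!}\,e_j(\nu)\le C\sqrt d\int_0^{\sqrt J}\frac{\Delta(\tau)}{\sqrt{1+\tau^2}}\,d\tau .$$
Together with (3.3) and Theorem 2.4, this gives $\operatorname{Var}Z\le Cn^{-1/400}\log n$. The result follows from (3.2). □

## 4. Application to rank minimization and quadratic equations

We begin with traceless data, for which the answer covers every number of equations.

**Theorem 4.1.** *Let $1\le m<N$, and let $A_1,\dots,A_m$ be independent Gaussian matrices in $S_0^n$. With probability at least $1-Cn^{-1/500}$, we have $r^*=r_0$, and the ranks of the extreme points of $\mathcal S$ are exactly the integers $r\ge r_0$ with $\binom{r+1}2\le m+1$.*

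*Proof.* For $r<n$, let $\mathcal M_r$ be the manifold of positive semidefinite matrices of rank $r$ and trace one. It has dimension $d_r-1$ and contains no multiple of $I$. By Sard's theorem, almost surely the equations $\langle A_i,X\rangle=0$ are transversal to every $\mathcal M_r$. Then $\mathcal S\cap\mathcal M_r$ is empty or is a manifold of dimension $d_r-1-m$. In particular, $r^*\ge r_0$.

The space $L=\{Y\in S_0^n:\langle A_i,Y\rangle=0\text{ for all }i\}$ is uniformly random of codimension $m$. The list $(n-r_0,1,\dots,1)$ has $d=d_{r_0}>m$. With the stated probability, Theorem 3.2 supplies $Y\in L$ with these multiplicities. Normalizing $Y-\lambda_{\min}(Y)I$ gives a point $X_0\in\mathcal S$ of rank $r_0$.

Near $X_0$, the manifold $\mathcal M_{r_0}$ is the zero set of a Schur complement with values in $S^{n-r_0}$. By transversality, this map remains a submersion on the affine space defining $\mathcal S$. Its image therefore contains positive semidefinite matrices of all ranks, so $\mathcal S\cap\mathcal M_r\ne\emptyset$ for $r_0\le r<n$.

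A point $X\in\mathcal S\cap\mathcal M_r$ is extreme exactly when its multiples are the only symmetric matrices supported on its range and orthogonal to all the $A_i$. This requires $\binom{r+1}2-1\le m$. When that inequality holds, the data for which a fixed $X$ is feasible but not extreme form a proper algebraic subset of the data for which $X$ is feasible. Counting dimensions of the fibers of this semialgebraic incidence set shows that, almost surely, the nonextreme points of $\mathcal S\cap\mathcal M_r$ have dimension less than $d_r-1-m$. Hence an extreme point of rank $r$ exists. □

The theorem determines when the following quadratic system is solvable:
$$\sum_{j=1}^rx_j^TA_ix_j=0,\qquad i=1,\dots,m,\qquad x_1,\dots,x_r\in\mathbb R^n.\tag{4.1}$$

**Corollary 4.2.** *Let the data be as in Theorem 4.1, and let $1\le r<n$. With probability at least $1-Cn^{-1/500}$, system (4.1) has a nonzero solution if and only if $m<nr-\binom r2$, and it has an orthonormal solution if and only if $m\le r(n-r)$.*

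*Proof.* The first assertion restates $r^*=r_0$. For the second, apply Theorem 3.2 to the list $(n-r,r)$, for which $d=r(n-r)+1$. □

We now remove the trace condition. As in [7], we change basis using a positive definite feasible point. Conditioning on that point fixes one equation, and two lemmas prepare for this. From here on, $K$ corresponds to $(n-r,1,\dots,1)$ with $r\le n/2$, so that $nr/2\le d=d_r\le nr$.

**Lemma 4.3.** *For $Y\sim\mu$, $B\in S^n$ and $q\ge2$,*
$$\|\langle B,Y\rangle\|_{L^q}\le C\big(\sqrt{qr/n}\,|B|+q\|B\|/\sqrt n\big).$$

*Proof.* We may take $B$ traceless. Write $Y-\lambda_{\min}(Y)I=\sum_{i\le r}s_io_io_i^T$, where the orthonormal frame $(o_i)$ is uniform and independent of the $s_i$. Then $\langle B,Y\rangle=\sum_is_io_i^TBo_i$, and each term has conditional mean zero.

We use Adamczak's inequality [1]. If $\xi$ is centered and its 1-Lipschitz functions have subgaussian deviations with variance parameter $a$, then
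$$\|\xi^TM\xi-\mathbb E\xi^TM\xi\|_{L^q}\le Ca(\sqrt q\,|M|+q\|M\|).$$
A uniform frame has this property with $a=C/n$. The terms with $s_i\le8\sqrt n$ therefore satisfy the claimed bound.

Let $f(Y)$ be the distance from $Y$ to $\{Z\in S^n:\|Z\|\le2\sqrt n\}$. The least eigenvalue of $Y$ has multiplicity at least $r$, so $\sum_i(s_i-4\sqrt n)_+^2\le2f(Y)^2$. Hence the $s_i$ exceeding $8\sqrt n$ sum to at most $f(Y)^2/\sqrt n$.

The function $f$ is convex and 1-Lipschitz, and $f(G)$ has median zero for Gaussian $G$. Lemma 2.3(i) and Gaussian concentration give $\|f(Y)^2\|_{L^q}\le Cq$. This bounds the remaining terms. □

**Lemma 4.4.** *For every $t\in(0,1)$ there is $\beta>0$ with the following property. If $r\le\beta n$ and $0\ne W\in S_0^n$, there is a random unit matrix $Y\in K\cap W^\perp$ such that $\|Y\|\le C/\sqrt r$ and*
$$\|\langle B,Y\rangle\|_{L^q}\le C\Big(\frac{\sqrt q\,|B|}n+\frac{q\|B\|}{n\sqrt r}\Big)\qquad(B\in S^n,\ q\ge2).\tag{4.2}$$
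*The constants $C$ do not depend on $t$. Moreover, for an independent copy $Y'$,*
$$\mathbb P\big(\operatorname{dist}(Y,\mathbb RY')\le s\big)\le e^{-\beta d}s^{d-2}\qquad\big(0<s\le\sqrt{1-t^2}\big).\tag{4.3}$$

*Proof.* Let $X\sim\nu$. Dividing the bound of Lemma 4.3 by $\|\chi_d\|_{L^q}\ge\sqrt d$ shows that $X$ satisfies (4.2).

Given the spectrum of $X$, the variable $\langle W,X\rangle$ has mean zero and variance $|W|^2/N$. On a set of spectra of probability at least one half, its fourth moment is at most $C|W|^4/N^2$. For these spectra it takes each sign with probability at least $1/C$.

Averaging over $SO(n)$, we find a fixed rotation $e^\Omega$, with $\Omega$ skew-symmetric and $\|\Omega\|\le\pi$, having the following property. Along the path $X_u=e^{u\Omega}Xe^{-u\Omega}$, $0\le u\le1$, the function $\langle W,X_u\rangle$ changes sign with probability at least $1/C$.

Condition on this sign change and on $\|X\|\le C/\sqrt r$. By Lemma 2.3(ii), the joint event still has probability at least $1/C$. Let $Y$ be $X_u$ at the first zero. Then
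$$|\langle B,Y\rangle|\le|\langle B,X\rangle|+\int_0^1|\langle B\Omega-\Omega B,X_u\rangle|\,du .$$
Before conditioning, each $X_u$ has law $\nu$. Minkowski's inequality thus proves (4.2).

Now let $v$ be a unit matrix with $\|v\|\le C/\sqrt r$. Lemma 4.3 gives
$$a_j(v)^{1/(2j)}\le C\big(\sqrt{r/n}+\sqrt{j/d}\,\big).$$
This is at most $1/2$ for $j_0=\lceil\varepsilon_0d\rceil$, provided $\varepsilon_0\le t^2/10$ and $r/n$ are small. By Lemma 2.2(iii), $a_j(v)\le4^{-j_0}$ for all $j\ge j_0$.

For $s^2\le1-t^2/2$, put $y=(d-1)(1-s^2)/(2s^2)$ and choose $j$ with $y\le j+\frac12<y+1$. Then $j\ge j_0$, and Stirling's formula gives
$$\frac{(1/2)_j}{(d/2)_j}=\frac{\mathrm B(j+\frac12,\frac{d-1}2)}{\mathrm B(\frac12,\frac{d-1}2)}\le C\sqrt d\max_{0\le x\le1}x^{y}(1-x)^{(d-1)/2}=C\sqrt d\,(1-s^2)^ys^{d-1}.$$
By (2.3) and Markov's inequality,
$$\nu\{X:\operatorname{dist}(X,\mathbb Rv)\le s\}\le Ct^{-1}\sqrt d\,4^{-j_0}s^{d-1}.\tag{4.4}$$

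The path $X_u$ has speed at most $2\pi$. If $\operatorname{dist}(Y,\mathbb Rv)\le s$, then $\operatorname{dist}(X_u,\mathbb Rv)\le(1+1/d)s$ at one of $Cd/s$ equally spaced values of $u$. A union bound using (4.4), with $v=Y'$, proves (4.3). The polynomial factors are absorbed by taking $\beta$ small, since $d\ge n\ge1/\beta$. □

**Theorem 4.5.** *Let $1\le m<N$, and let $A_1,\dots,A_m$ be independent Gaussian matrices in $S^n$. Put $r^*=\infty$ if $\mathcal S$ is empty.*

(i) *$\mathbb P(r^*\ne r_0)\le C(m+n)/n^2$.*

(ii) *If $m/n^2\to\alpha\in[0.23,0.25]$, then $r^*\ge r_0+0.003n$ with probability tending to one.*

*Proof.* (i) As before, $r^*\ge r_0$ almost surely. Put $r=r_0$, so that $d=d_r\le m+n$. Adding equations if necessary, we assume $m=d-1$ and show that $\mathbb P(r^*>r)\le Cd/n^2$. We may suppose $d\le\varepsilon^2n^2$, for a small absolute constant $\varepsilon$ chosen below. Write $\mathcal AX=(\langle A_i,X\rangle)_i$.

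*Step 1: conditioning.* Let $\Sigma$ be the orthogonal projection of $I$ onto $\ker\mathcal A$, and put $U=I-\Sigma$. By rotation invariance,
$$U=\xi I+\sqrt{n\xi(1-\xi)}\,\Theta,$$
where $\Theta\sim\sigma$ and $\xi$ is a beta variable with parameters $m/2$ and $(N+1-m)/2$. So $\|U\|\le C\varepsilon$ outside an event of probability $Ce^{-n/C}$.

Condition on such a $\Sigma$. Then $\ker\mathcal A$ has the law of $\mathbb R\Sigma\oplus\ker\mathcal B$, where $\mathcal B:\{I,\Sigma\}^\perp\to\mathbb R^{d-2}$ is Gaussian.

For $Y\in S_0^n$, let $TY$ be the projection of $\Sigma^{1/2}Y\Sigma^{1/2}$ onto $\Sigma^\perp$. Then $|TY-Y|\le C\varepsilon|Y|$. The matrix $W=\Sigma^{1/2}U\Sigma^{1/2}$ is traceless, because $\langle U,\Sigma\rangle=0$. If $Y\perp W$, then $TY\in\{I,\Sigma\}^\perp$. If also $Y\in K$, then
$$\Sigma^{1/2}\big(Y-\lambda_{\min}(Y)I\big)\Sigma^{1/2}\in TY+\mathbb R\Sigma\tag{4.5}$$
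is positive semidefinite of rank $r$, with norm at least $|TY|$.

*Step 2: an approximate solution.* Take $Y,Y'$ from Lemma 4.4. Put $x=TY/|TY|$, define $x'$ similarly, and let $R=\langle x,x'\rangle$. With $\eta=e^{-n^3}$, set
$$Z=\mathbb E_Y\exp\big(-|\mathcal Bx|^2/(2\eta^2)\big).$$
Gaussian integration gives $\mathbb EZ=(1+\eta^{-2})^{-(d-2)/2}$ and
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big(1-\frac{R^2}{(1+\eta^2)^2}\Big)^{-(d-2)/2}.\tag{4.6}$$

Apply (4.2) with $B=\Sigma^{1/2}(TY')\Sigma^{1/2}$, for which $|B|\le C$ and $\|B\|\le C/\sqrt r$. For an absolute $\beta_1\in(0,1)$, this yields
$$\mathbb P(|R|>u)\le C\exp\big(-\beta_1\min(n^2u^2,\,du)\big).$$
On $\{|R|\le\beta_1/2\}$, the integrand in (4.6) is at most $e^{dR^2}$. Integrating the tail bound shows that this event contributes at most $1+Cd/n^2+C/d\le1+Cd/n^2$.

On the complementary event, $|\langle Y,Y'\rangle|\ge\beta_1/4$ if $\varepsilon$ is small. We therefore use Lemma 4.4 with $t=\beta_1/4$. Since $\sqrt{1-R^2}\ge(1-C\varepsilon)\operatorname{dist}(Y,\mathbb RY')$, the integrand is at most
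$$e^{C\varepsilon d}\max\{\operatorname{dist}(Y,\mathbb RY'),\,\eta\}^{-(d-2)}.$$
By (4.3), its contribution is at most $e^{(C\varepsilon-\beta)d}(1+dn^3)$. This is at most $C/n$ once $\varepsilon$ is small relative to $\beta$.

Chebyshev's inequality gives $Z\ge\mathbb EZ/2$ with probability at least $1-Cd/n^2$. In that case some admissible $x$ has $|\mathcal Bx|\le n^3\eta$. Outside an exponentially unlikely event, all $d-2$ singular values of $\mathcal B$ exceed one, and $\|\mathcal A\|\le Cn$. By (4.5), the quantity
$$\varrho(\mathcal A)=\min\{|\mathcal AX|:\ X\succeq0,\ \operatorname{rank}X\le r,\ |X|=1\}$$
is therefore at most $\eta'=n^5\eta$ with probability at least $1-Cd/n^2$.

*Step 3: an exact solution.* The function $\varrho$ is the Euclidean distance to the closed set $\{\varrho=0\}$. Thus $|\nabla\varrho|=1$ almost everywhere outside that set.

Write $X=VV^T$ with $V\in\mathbb R^{n\times r}$. The intersection of a sublevel set of $\varrho$ with a line is the projection of a subset of $\mathbb R^{nr+1}$ defined by two polynomial conditions of degree at most six. By Milnor's bound [17], it has at most $C^{nr}$ components. Hence $\min(\varrho,\eta')$ has total variation at most $2C^{nr}\eta'$ on every line.

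Summing over the coordinates of $\mathcal A$, we get
$$\mathbb P(0<\varrho\le\eta')\le\sum_i\mathbb E\,|\partial_i\min(\varrho,\eta')|\le2n^4C^{nr}\eta'\le C/n .$$
So $\varrho=0$ with probability at least $1-Cd/n^2$, which proves (i).

(ii) By Gordon's escape theorem [12], $\ker\mathcal A$ misses a closed subset of the unit sphere with probability tending to one if $\sqrt m$ minus the Gaussian width of that subset tends to infinity.

Take the unit positive semidefinite matrices of rank at most $\kappa n$, where
$$\kappa=(\varphi-\tfrac12\sin2\varphi)/\pi,\qquad0<\varphi<\pi/2 .$$
Their Gaussian width is asymptotic to the Euclidean norm of the largest $\kappa n$ eigenvalues of a Gaussian matrix. By the semicircle law, its square divided by $n^2$ tends to $(\varphi-\frac14\sin4\varphi)/(2\pi)$. For $\varphi=2\pi\alpha-0.255$, this limit is less than $\alpha$. Thus $r^*>\kappa n$ with probability tending to one.

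On the other hand, $r_0/n\to1-\sqrt{1-2\alpha}$. At $\alpha=0.23$ we have $\kappa>0.2689$ and $1-\sqrt{1-2\alpha}<0.2652$. On $[0.23,0.25]$ the derivatives in $\alpha$ are $4\sin^2\varphi>3$ and $(1-2\alpha)^{-1/2}<2$, so the difference increases. □

For $\alpha<1/4$, the set $\mathcal S$ is nonempty with high probability [5]. In that range, part (ii) concerns feasible problems whose minimum rank exceeds the dimension count.

## 5. Conclusions

For traceless Gaussian data, the requirements that a matrix be real and positive semidefinite cost nothing. With high probability, the minimum rank equals the bound obtained by counting dimensions, for every number of equations. The same holds for every prescribed list of eigenvalue multiplicities, and the reason is the vanishing mean curvature of the corresponding cones.

With unrestricted traces, the count is correct with high probability for $m=o(n^2)$, and it fails before the problem becomes infeasible. We have not located the transition between these two behaviors. Our theorems are existence results. They leave open whether a solution of rank exactly $r_0$ can be found in polynomial time for all $m$.

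## References

[1] R. Adamczak, *A note on the Hanson–Wright inequality for random vectors with dependencies*, Electron. Commun. Probab. 20 (2015).

[2] F. Alizadeh, J.-P. Haeberly and M. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program. 77 (1997).

[3] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[4] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Math. Program. 149 (2015).

[5] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).

[6] A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. 13 (1995).

[7] A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, arXiv:2106.08119.

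[8] P. Breiding, K. Kozhasov and A. Lerario, *Random spectrahedra*, arXiv:1711.08253.

[9] L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. 229 (2012).

[10] M. Fathi, *Stein kernels and moment maps*, Ann. Probab. 47 (2019).

[11] S. Friedland and R. Loewy, *Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue*, Pacific J. Math. 62 (1976).

[12] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.

[13] G. Huisken, *Asymptotic behavior for singularities of the mean curvature flow*, J. Differential Geom. 31 (1990).

[14] K. Kozhasov, *On minimality of determinantal varieties*, Linear Algebra Appl. 626 (2021).

[15] M. Ledoux, I. Nourdin and G. Peccati, *Stein's method, logarithmic Sobolev and transport inequalities*, Geom. Funct. Anal. 25 (2015).

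[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[17] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. 15 (1964).

[18] J. von Neumann and E. Wigner, *Über das Verhalten von Eigenwerten bei adiabatischen Prozessen*, Phys. Z. 30 (1929).

[19] J. Nie, K. Ranestad and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program. 122 (2010).

[20] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. 23 (1998).

[21] C. Scheiderer, *Extreme points of Gram spectrahedra of binary forms*, Discrete Comput. Geom. 67 (2022).

[22] E. Subag, *Concentration for the zero set of large random polynomial systems*, preprint, 2023.

[23] M. Wschebor, *On the Kostlan–Shub–Smale model for random polynomial systems. Variance of the number of roots*, J. Complexity 21 (2005).

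[24] Y.-B. Zhao, *Approximation theory of matrix rank minimization and its application to quadratic equations*, arXiv:1010.0851.
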